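# The Optimal Deterministic Dimension-Free Rate for Monotone Complementarity Problems with an Arbitrary Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection and contraction methods converge for monotone mappings that are merely continuous. We determine how fast a method can converge on such problems. Suppose that the mapping has modulus of continuity $\omega$ and that a solution lies within distance $R$ of the starting point. The smallest residual that a deterministic method can guarantee in all dimensions after $N$ evaluations is, up to absolute constants,
$$\frac1{\sqrt N}\int_{Re^{-\sqrt N}/\sqrt N}^{R/\sqrt N}\frac{\omega(r)}{r}\,dr .$$
This holds for every $\omega$, $R$ and $N$. The rate is attained by one projection and contraction method, which does not know $\omega$.

## 1 Introduction

Let $X\subset R^n$ be nonempty, closed and convex, and let $F:X\to R^n$ be continuous. The variational inequality problem asks for $x^*\in X$ with
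$$F(x^*)^T(x-x^*)\ge0\quad\forall x\in X. \tag{1.1}$$
When $X$ is a box, and in particular when $X=R^n_+$, this is the nonlinear complementarity problem. We write $X^*$ for the solution set, $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto $X$, and $N_X(x)$ for the normal cone. Put
$$T(x)=F(x)+N_X(x),\qquad \operatorname{res}(x)=\min\{\|g\|\mid g\in T(x)\}. \tag{1.2}$$
If $g\in T(x)$, then $x=P_X[x-F(x)+g]$. Hence the familiar residual $\|x-P_X[x-F(x)]\|$ is at most $\operatorname{res}(x)$.

**Definition 1.1.** A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(r)/r$ is positive and nonincreasing for $r>0$. The mapping $F$

(a) has modulus $\omega$ if $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ for all $x,y\in X$;

(b) is monotone if $[F(x)-F(y)]^T(x-y)\ge0$ for all $x,y\in X$;

(c) satisfies the solvability condition if $X^*\neq\emptyset$ and $F(x)^T(x-x^*)\ge0$ for all $x\in X$ and $x^*\in X^*$.

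Every continuous mapping on a compact convex set has a modulus.

The extragradient method [11] needs a Lipschitz constant. Sun [20] gave a projection and contraction method with a line search that converges under continuity and (c) alone; see also [18,21]. His proof obtains the step length from uniform continuity and gives no rate. This leaves a basic question: what does it cost to give up Lipschitz continuity?

Answers are known for special moduli. For monotone Lipschitz mappings the optimal residual has order $1/N$; see [1,7,22]. Recent adaptive methods [16,17] also assume global or local Lipschitz continuity. For Hölder exponent $\nu$, Dang and Lan [4] obtained a residual of order $N^{-\nu/2}$ under (c). For monotone Hölder mappings, the faster rate $N^{-(1+\nu)/2}$ is known for the dual gap function [13,19], which is a weaker measure than the residual.

The closest technique is recursive regularization, introduced by Allen-Zhu [23] and applied to nonsmooth convex problems in [5] and to minimax problems in [3]. In these stochastic settings it loses logarithmic factors. For smooth stochastic convex optimization, the lower and upper bounds of [8] contain the first and third powers of a logarithm. Such factors matter for a general modulus, because the number of length scales involved can be a power of the inverse accuracy.

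To state our result, we let a *deterministic method* be any rule that evaluates $F$ at $N$ adaptively chosen points of $X$ and then outputs a point of $X$. It knows $X$, the starting point $x^0\in X$, $\omega$ and $R$, and its other computations are free. Let $E_N(\omega,R)$ be the infimum, over these methods, of the worst residual of the output. The worst case is taken over all $n$, $X$, $x^0$ and all monotone $F$ with modulus $\omega$ and $\operatorname{dist}(x^0,X^*)\le R$. For real $N\ge1$ define the truncated Dini integral
$$D_N(R)=\frac1{\sqrt N}\int_0^{\sqrt N}\omega\Big(\frac{R}{\sqrt N}e^{-t}\Big)\,dt. \tag{1.3}$$

**Theorem 1.1.** For every modulus $\omega$, every $R>0$ and every integer $N\ge1$,
$$\tfrac1{280}\,D_N(R)\ \le\ E_N(\omega,R)\ \le\ 5\cdot10^5\,D_N(R).$$

The constants have not been optimized. The lower bound uses dimension $3(N+1)$. We make no claim of optimality in a fixed dimension or among randomized methods.

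Section 3 proves the upper bound by a method that needs neither $\omega$ nor $R$. A guess $R_0\le R$ costs only an additional $O(\log^2(R/R_0))$ evaluations. Section 4 proves the lower bound, which is the main new step. The classical resisting oracles [14] work at one length scale, whereas ours makes the contributions of all scales add up. Section 5 gives examples and shows that condition (c) alone can be exponentially more expensive than monotonicity.

## 2 Basic Preliminaries

We use the nonexpansiveness of $P_X$, the relation $z-P_X[z]\in N_X(P_X[z])$, and two classical results.

**Lemma 2.1** [10]. If $H$ is continuous on a nonempty compact convex set $Y\subset R^n$, then some $p\in Y$ satisfies $H(p)^T(p'-p)\ge0$ for all $p'\in Y$.

**Lemma 2.2** [9]. Let $F$ be continuous and monotone on $X$. Then $T$ is monotone. For every $z\in R^n$ and $\lambda>0$ there is a unique vector $g=T_\lambda(z)$ with $z-\lambda g\in X$ and $g\in T(z-\lambda g)$.

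For $x^*\in X^*$, monotonicity gives $g^T(z-\lambda g-x^*)\ge0$. Therefore
$$\|T_\lambda(z)\|\le\operatorname{dist}(z,X^*)/\lambda. \tag{2.1}$$

The next lemma is the extension argument of Minty [12] and Debrunner and Flor [6], with prescribed margins.

**Lemma 2.3.** Let finitely many pairs $(z^i,g^i)$ be given. Let $\varphi_i$ be continuous functions of a probability vector $p$ such that
$$\sum_ip_i\varphi_i(p)\le\tfrac12\sum_{i,j}p_ip_j(g^i-g^j)^T(z^i-z^j)\quad\forall p. \tag{2.2}$$
Then for every $z$ there is a $p$ for which $\bar g=\sum_jp_jg^j$ satisfies
$$(\bar g-g^i)^T(z-z^i)\ge\varphi_i(p)\quad\forall i.$$

**Proof.** Put $H_i(p)=(\bar g-g^i)^T(z-z^i)-\varphi_i(p)$. The right side of (2.2) equals $\sum_ip_i(\bar g-g^i)^T(z-z^i)$, so $H(p)^Tp\ge0$ for all $p$. At the point given by Lemma 2.1 we have $H_i(p)\ge H(p)^Tp$ for every $i$. □

**Lemma 2.4.** (i) $\omega(cr)\le\max\{1,c\}\,\omega(r)$ for $c\ge0$.

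(ii) $D_N(R)$ is nonincreasing in $N$ and nondecreasing in $R$. For $c\ge1$,
$$D_N(cR)\le cD_N(R),\qquad D_N(R)\le cD_{cN}(R).$$

(iii) For every positive integer $M$,
$$\sum_{j=0}^{3M}\omega(2^{-j}R/M)\le8M\,D_{M^2}(R),\qquad\omega(8^{-M}R)\le D_{M^2}(R).$$

**Proof.** Part (i) follows from Definition 1.1, and part (ii) from (i) and (1.3).

For (iii), let $f(t)=\omega(e^{-t}R/M)$. This function is nonincreasing, and $D_{M^2}(R)$ is its mean over $[0,M]$. By (i), the $j$-th term of the sum is at most twice the mean of $f$ over $[j\ln2,(j+1)\ln2]$. Since $(3M+1)\ln2\ge M$, the sum is at most $2(3M+1)D_{M^2}(R)$. Finally, $8^{-M}\le e^{-M}/M$, so $\omega(8^{-M}R)\le f(M)\le D_{M^2}(R)$. □

**Lemma 2.5.** Let $F$ have modulus $\omega$, and let $\lambda,\eta>0$ satisfy $\omega(\lambda\eta)\le\eta$. Let $x,\hat x\in X$ and $g\in T(\hat x)$. Put
$$y=P_X[x-\lambda F(x)],\qquad v=F(y)-F(x)+(x-y)/\lambda. \tag{2.3}$$
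Then $v\in T(y)$ and
$$\|v\|\le2\big(\|g\|+3\|x-\hat x\|/\lambda+\eta\big).$$

**Proof.** The inclusion follows from the definition of $y$. By Lemma 2.4(i), $\omega(\lambda u)\le\max\{u,\eta\}$ for $u\ge0$. Let $b=\|x-\hat x\|/\lambda$. Since $\hat x=P_X[\hat x-\lambda F(\hat x)+\lambda g]$, we have
$$\|y-\hat x\|\le\lambda(b+\max\{b,\eta\}+\|g\|).$$
Hence $s=\|x-y\|/\lambda$ satisfies $s\le\|g\|+3b+\eta$. Also $\|v\|\le s+\max\{s,\eta\}$. □

## 3 Algorithms and Convergence Properties

In this section $F$ is monotone, has modulus $\omega$, and $X^*\ne\emptyset$.

The first algorithm improves an estimate $h$ of $T_\lambda(z)$. Its step is of the type introduced by Tseng [21]. Its line search has an additive tolerance, as in the universal methods [15,19].

**ALGORITHM A** (input $z,h\in R^n$ and $\lambda,\sigma>0$)

Set $x=P_X[z-\lambda h]$, $\gamma=1$, $\Pi=1$, $k=0$. While $\Pi<36$, do

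1. Calculate
$$y=P_X\Big[\frac{x+\gamma(z-\lambda F(x))}{1+\gamma}\Big],\qquad d=\gamma\lambda[F(y)-F(x)].$$
Halve $\gamma$ and recalculate until
$$\|d\|^2\le\|x-y\|^2+\sigma^2\lambda^2. \tag{3.1}$$
2. Replace $x$ by $x^+=P_X[y-d/(1+2\gamma)]$, $\Pi$ by $(1+2\gamma)\Pi$, and $k$ by $k+1$.

Return $x$, $h^+=(z-x)/\lambda$ and $k$.

**Theorem 3.1.** Algorithm A stops with $k\le5+8\omega(\sigma\lambda)/\sigma$, after at most $10+18\omega(\sigma\lambda)/\sigma$ evaluations of $F$. With $g=T_\lambda(z)$, it satisfies
$$\|h^+-g\|^2\le\tfrac1{36}\|h-g\|^2+k\sigma^2. \tag{3.2}$$

**Proof.** Let $r=\sigma\lambda$. If $\gamma\le\sigma/\omega(r)$, then
$$\|d\|\le r\,\omega(\|x-y\|)/\omega(r)\le\max\{r,\|x-y\|\},$$
and (3.1) holds. Thus $1/\gamma\le\max\{1,2\omega(r)/\sigma\}$ throughout, and there are at most $2\omega(r)/\sigma$ halvings in all. Since $\ln(1+2\gamma)\ge\gamma$ on $[0,1]$ and $\ln36<3.6$, the bound on $k$ follows. Each iteration uses two evaluations, and each halving one more.

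Let $\hat x=z-\lambda g$. We have
$$x+\gamma z+d-(1+\gamma)y\in\gamma\lambda T(y),\qquad\gamma(z-\hat x)\in\gamma\lambda T(\hat x).$$
Monotonicity gives $(x-y+d)^T(y-\hat x)\ge\gamma\|y-\hat x\|^2$, which is equivalent to
$$(1+2\gamma)\|y-\hat x\|^2-2d^T(y-\hat x)\le\|x-\hat x\|^2-\|x-y\|^2.$$
Completing the square and using the nonexpansiveness of $P_X$, we obtain
$$(1+2\gamma)\|x^+-\hat x\|^2\le\|x-\hat x\|^2+\|d\|^2-\|x-y\|^2. \tag{3.3}$$
The initial distance to $\hat x$ is at most $\lambda\|h-g\|$. By (3.1) and (3.3), the final squared distance is at most $\lambda^2\|h-g\|^2/\Pi+kr^2$. Dividing by $\lambda^2$ gives (3.2). □

We now chain runs of Algorithm A while halving $\lambda$. This is a form of recursive regularization [23]. The key point is that the errors accumulate in squares, by an amount $9\sigma^2$ per iteration that does not depend on the scale.

**Theorem 3.2.** Let $x=z-\lambda h$ and $g=T_\lambda(z)$. Let $h^+$ and $k$ be returned by Algorithm A with input $(x,h,\lambda/2,\sigma)$, and let $g^+=T_{\lambda/2}(x)$. Then
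$$\|g^+\|^2+9\|h^+-g^+\|^2\le\|g\|^2+9\|h-g\|^2+9k\sigma^2. \tag{3.4}$$

**Proof.** Put $e=h-g$ and $\Delta=g^+-g$. We have $g\in T(x+\lambda e)$ and $g^+\in T(x-\lambda g^+/2)$. Monotonicity gives $\Delta^Tg^+\le-2\Delta^Te$, so
$$\|g^+\|^2-\|g\|^2+\|\Delta\|^2=2\Delta^Tg^+\le\tfrac12\|\Delta\|^2+8\|e\|^2.$$
By (3.2),
$$9\|h^+-g^+\|^2\le\tfrac14\|e-\Delta\|^2+9k\sigma^2\le\tfrac12\|e\|^2+\tfrac12\|\Delta\|^2+9k\sigma^2.$$
Adding the two inequalities proves (3.4). □

**ALGORITHM B** (input $x^0\in X$, a tolerance $\varepsilon>0$ and a length $R_0>0$)

Set $\eta=\varepsilon/120$. For $M=1,2,4,\dots$, set $\sigma=\eta/M$ and perform the following round. Abandon the round if it would exceed $370M^2$ evaluations.

1. Set $\lambda=R_0/\eta$. Run Algorithm A with input $(x^0,0,\lambda,\sigma)$ to obtain $x,h,k$. While $\|h\|>2\eta+\sigma\sqrt k$, double $\lambda$ and repeat this run.
2. Do the following $3M$ times: halve $\lambda$, run Algorithm A with input $(x,h,\lambda,\sigma)$, and replace $x,h$ by its output.
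3. Calculate $y$ and $v$ by (2.3). If $\|v\|\le\varepsilon$, stop and return $y$.

**Theorem 3.3.** Let $R\ge\max\{R_0,\operatorname{dist}(x^0,X^*)\}$, and let the real number $N\ge1$ satisfy $D_N(R)\le\varepsilon/240$. Then Algorithm B returns a point $y$ with $\operatorname{res}(y)\le\varepsilon$ after at most
$$2000\max\{N,\ \log_2^2(R/R_0)\}$$
evaluations of $F$ and at most twice as many projections.

**Proof.** Since $v\in T(y)$, any returned point has residual at most $\varepsilon$. Let $M$ be the smallest power of two with $M\ge\max\{\sqrt N,\log_2(R/R_0)\}$. We show that this round, if it is reached, stays within its limit and succeeds.

*Cost.* In Step 1 write $g=T_\lambda(x^0)$. By (3.2),
$$\|h-g\|\le\|g\|/6+\sigma\sqrt k. \tag{3.5}$$
If $\lambda\eta\ge R$, then $\|g\|\le\eta$ by (2.1), and (3.5) shows that Step 1 ends. It therefore ends with $\hat R=\lambda\eta\le2R$, after at most $M+2\le3M+1$ runs. By Lemma 2.4(ii),
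$$D_{M^2}(\hat R)\le2D_N(R)\le\eta.$$

The values of $\sigma\lambda$ in Step 1 are distinct members of the list
$$2^{-j}\hat R/M,\qquad j=0,\dots,3M.$$
The last run of Step 1 and the runs of Step 2 use each member once. By Theorem 3.1 and Lemma 2.4(iii), either group of runs takes at most $20M+64M^2\le84M^2$ iterations and $40M+144M^2\le184M^2$ evaluations. So the round needs at most $370M^2$ evaluations.

*Accuracy.* In the last run of Step 1 we have $\sigma\sqrt k\le10\eta$. The stopping test and (3.5) give
$$\|g\|\le\tfrac65(2\eta+2\sigma\sqrt k)\le27\eta.$$
Apply (3.2) to this run and (3.4) to each run of Step 2. For the last of these runs, let $h$ be the output and let $g$ now denote the exact value that it estimates. Then
$$\|g\|^2+9\|h-g\|^2\le\tfrac54(27\eta)^2+9\cdot84\,\eta^2.$$
Hence $\|g\|+3\|h-g\|\le58\eta$.

At this point $g\in T(x+\lambda(h-g))$. Also $\lambda\eta=8^{-M}\hat R$, so $\omega(\lambda\eta)\le\eta$ by Lemma 2.4(iii). Lemma 2.5 gives $\|v\|\le118\eta<\varepsilon$.

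All rounds together use at most $\frac43\cdot370M^2$ evaluations, which is within the stated bound. A run of Algorithm A uses only one more projection than it uses evaluations. □

**Proof of the upper bound in Theorem 1.1.** For $N\ge2000$, run Algorithm B with $R_0=R$ and $\varepsilon=240D_{N/2000}(R)$. It uses at most $N$ evaluations, and $\varepsilon\le480000D_N(R)$ by Lemma 2.4(ii).

For $N<2000$, apply Lemma 2.5 with $x=x^0$, a nearest solution $\hat x$, $g=0$, $\eta=\omega(R)$ and $\lambda=R/\eta$. One evaluation yields a point $y$ with
$$\operatorname{res}(y)\le8\omega(R)\le8eD_1(R)\le8eN\,D_N(R).\qquad\square$$

## 4 The Lower Bound

**Theorem 4.1.** Let $m\ge1$ and $n\ge3m$. Suppose that a deterministic rule chooses $z^1,\dots,z^m\in R^n$, each point depending on the values of $F$ at the earlier ones. Then there is a monotone $F:R^n\to R^n$, with modulus $\omega$ and a zero of norm $R$, such that
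$$\|F(z^t)\|\ge D_m(R)/140,\qquad t=1,\dots,m.$$

The idea is as follows. Each answer is encoded by a unit vector whose coordinates carry length scales. Lemma 2.3 supplies an average of earlier answers that respects monotonicity. Averaging shortens the unit vector, and we restore its length with a new coordinate at a finer scale. A quartic margin in the monotonicity inequalities pays for that coordinate. If an answer has most of its weight at coarse scales, it is large for that reason. Otherwise it retains contributions from all the scales passed on the way down, and these add up to the Dini integral.

**Proof.** We construct $F$ with modulus $2\omega$ and $\|F(z^t)\|\ge D_m(R)/70$. Applying this to $\omega/2$ proves the theorem.

*Step 1: notation.* The function $\rho(r)=\sqrt{r\omega(r)}$ is continuous and strictly increasing, with $\rho(0)=0$. Define $a$ by $a(\rho(r))=\omega(r)$. Then $a(\rho)/\rho$ is nonincreasing, because it equals $\sqrt{\omega(r)/r}$. Put
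$$r_*=\frac R{10\sqrt m},\qquad\rho_*=\rho(r_*).$$

As the queries arrive, we choose orthonormal vectors $e_1,\dots,e_{2m}\in R^n$ and numbers $\rho_0,\dots,\rho_{2m}\in(0,\rho_*]$. Write $a_s=a(\rho_s)$. We also choose nonnegative unit vectors $\pi^t=(\pi^t_0,\dots,\pi^t_{2m})$, with $\pi^t_s=0$ for $s>2t$ and $\pi^t_0=0$ for $t\ge1$. The answer to $z^t$ is
$$g^t=\sum_{s\ge1}a_s\pi^t_se_s.$$

The index $0$ represents the solution. We take $\rho_0=\rho_*$, $\pi^0=(1,0,\dots,0)$ and $g^0=0$. The point $z^0$ starts at the origin and is moved during the construction. It always stays in the span of the vectors $e_s$ already chosen.

Define
$$B(u)=\sum_s\rho_su_s^2,\qquad C(u)=\sum_s\rho_s^2u_s^2,\qquad Q(u)=B(u)^2+C(u).$$
After $t$ queries we shall have
$$(g^i-g^j)^T(z^i-z^j)\ge Q(\pi^i-\pi^j),\qquad0\le i,j\le t. \tag{4.1}$$

*Step 2: answering $z^t$.* Assume (4.1) for $t-1$. For a probability vector $p=(p_0,\dots,p_{t-1})$ put
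$$\bar\pi=\sum_ip_i\pi^i,\qquad u^i=\pi^i-\bar\pi,\qquad v_s=\sum_ip_i(u^i_s)^2,$$
$$\tau=\Big(\sum_sv_s\Big)^{1/2}=\big(1-\|\bar\pi\|^2\big)^{1/2},\qquad V=\sum_s\rho_sv_s=\sum_ip_iB(u^i).$$
Let $b_{ij}=\sum_s\rho_su^i_su^j_s$. Then $B(u^i-u^j)=B(u^i)+B(u^j)-2b_{ij}$ and $\sum_jp_jb_{ij}=0$. Expanding the square gives
$$\tfrac12\sum_{i,j}p_ip_jQ(\pi^i-\pi^j)=\sum_ip_iQ(u^i)+V^2+2\sum_{i,j}p_ip_jb_{ij}^2. \tag{4.2}$$

Consider the continuous functions
$$\varphi_i(p)=\big(B(u^i)+\tau V/3\big)^2+C(u^i)+V^2/9.$$
Since $\tau\le1$,
$$\sum_ip_i\varphi_i(p)=\sum_ip_iQ(u^i)+\Big(\frac{2\tau}3+\frac{\tau^2}9+\frac19\Big)V^2\le\sum_ip_iQ(u^i)+V^2.$$
By (4.1) and (4.2), Lemma 2.3 applies. Fix a $p$ for which $\bar g=\sum_jp_jg^j$ satisfies
$$(\bar g-g^i)^T(z^t-z^i)\ge\varphi_i(p),\qquad0\le i<t. \tag{4.3}$$

Choose orthonormal vectors $e_{2t-1},e_{2t}$ orthogonal to $z^1,\dots,z^t$ and $e_1,\dots,e_{2t-2}$. This is possible because $n\ge3t$. Set
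$$\pi^t=(0,\bar\pi_1,\dots,\bar\pi_{2t-2},\,p_0,\,\tau,\,0,\dots,0),\qquad\rho_{2t-1}=\rho_*,\qquad\rho_{2t}=\frac V{3\tau}. \tag{4.4}$$
If $\tau=0$, take $\rho_{2t}=\rho_*$ instead. If $\tau>0$, then $0<V\le\rho_*\tau^2$, so $\rho_{2t}\in(0,\rho_*]$. Since $\bar\pi_0=p_0$, the vector $\pi^t$ has norm one. Finally, replace $z^0$ by $z^0-10r_*e_{2t-1}$.

We verify (4.1). The inequalities with $i,j<t$ are unchanged, because the old answers are orthogonal to $e_{2t-1}$.

For $1\le i<t$, (4.4) gives
$$B(\pi^t-\pi^i)=B(u^i)+\tau V/3,\qquad C(\pi^t-\pi^i)=C(u^i)+V^2/9.$$
Thus $Q(\pi^t-\pi^i)=\varphi_i(p)$. Since $g^t-\bar g$ is orthogonal to $z^t-z^i$, (4.3) is the required inequality.

For $i=0$ we have
$$B(\pi^t-\pi^0)=B(u^0)+\tau V/3+2\rho_*p_0,\qquad C(\pi^t-\pi^0)=C(u^0)+V^2/9+2\rho_*^2p_0.$$
Also $B(\pi^t-\pi^0)\le\rho_*\|\pi^t-\pi^0\|^2=2\rho_*$. It follows that
$$Q(\pi^t-\pi^0)\le\varphi_0(p)+10\rho_*^2p_0.$$
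With the new $z^0$, the number $(g^t)^T(z^t-z^0)$ exceeds the left side of (4.3) by $10r_*\omega(r_*)p_0=10\rho_*^2p_0$. This proves (4.1). After $m$ queries, $\|z^0\|=10r_*\sqrt m=R$.

*Step 3: a mapping with these values.* Define $r_s$ by $\rho(r_s)=\rho_s$. On the span of $e_1,\dots,e_{2m}$ consider the positive definite quadratic form
$$K(g)=\sum_{s\ge1}\frac{r_s}{\omega(r_s)}(e_s^Tg)^2.$$
Since $r_s/\omega(r_s)=\rho_s^2/a_s^2$, inequality (4.1) shows that the values $F(z^i)=g^i$ satisfy
$$[F(x)-F(y)]^T(x-y)\ge K(F(x)-F(y)). \tag{4.5}$$

Any finite set of values satisfying (4.5) extends to one more point, with the new value in the convex hull of the old ones. Indeed, Lemma 2.3 applies with $\varphi_i(p)=K(\bar g-g^i)$, because
$$\sum_ip_iK(\bar g-g^i)=\tfrac12\sum_{i,j}p_ip_jK(g^i-g^j).$$
Extend in this way to a countable dense set. The resulting mapping is Lipschitz by (4.5), so it extends continuously to $R^n$. The extension $F$ satisfies (4.5) and is therefore monotone. It vanishes at $z^0$, and its values lie in $\operatorname{conv}\{g^0,\dots,g^m\}$.

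To check the modulus, let $r=\|x-y\|>0$ and $\Delta=F(x)-F(y)$. Split $\Delta=\Delta'+\Delta''$, where $\Delta'$ contains the coordinates with $r_s\le r$. On those coordinates every value of $F$ is nonnegative and has norm at most $\omega(r)$. Hence $\|\Delta'\|^2\le2\omega(r)^2$. For the other coordinates, (4.5) gives
$$\frac r{\omega(r)}\|\Delta''\|^2\le K(\Delta)\le r\|\Delta\|.$$
Therefore $\|\Delta\|^2\le2\omega(r)^2+\omega(r)\|\Delta\|$, which implies $\|\Delta\|\le2\omega(r)$.

*Step 4: every answer is large.* Define
$$W(\rho)=\int_\rho^{\rho_*}\frac{a(u)}u\,du,\qquad0<\rho\le\rho_*.$$
This function is convex, because $a(u)/u$ is nonincreasing. Put
$$U_t=\sum_s(\pi^t_s)^2W(\rho_s),\qquad w_t=\sum_{l=1}^ma_{2l}\pi^t_{2l}.$$
We claim that
$$U_t\le3w_t. \tag{4.6}$$
Both sides vanish for $t=0$. For $t\ge1$, use the quantities of Step 2. Since $\bar\pi_s^2=\sum_ip_i(\pi^i_s)^2-v_s$ and $W(\rho_*)=0$,
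$$U_t=\sum_ip_iU_i+\tau^2W(\rho_{2t})-\sum_sv_sW(\rho_s),\qquad w_t=\sum_ip_iw_i+\tau a_{2t}.$$
If $\tau=0$, the induction step is immediate. Otherwise, Jensen's inequality and $\rho_{2t}\le V/\tau^2$ give
$$\tau^2W(\rho_{2t})-\sum_sv_sW(\rho_s)\le\tau^2\int_{\rho_{2t}}^{V/\tau^2}\frac{a(u)}u\,du\le\frac{a_{2t}}{\rho_{2t}}V=3\tau a_{2t}.$$
This proves (4.6).

Now let
$$I=\int_{r_*e^{-\sqrt m}}^{r_*}\frac{\omega(r)}r\,dr.$$
By Lemma 2.4(ii), $I\ge\sqrt m\,D_m(R)/10$. The function $\ln\rho(r)-\frac12\ln r$ is nondecreasing, so
$$2W(\rho_s)\ge\int_{r_s}^{r_*}\frac{\omega(r)}r\,dr.$$
The part of $I$ below $r_s$ is at most $\sqrt m\,a_s$. Thus $I\le2W(\rho_s)+\sqrt m\,a_s$ for every $s\ge1$.

For $t\ge1$, average this inequality with the weights $(\pi^t_s)^2$. By (4.6) and the Cauchy–Schwarz inequality,
$$I\le6w_t+\sqrt m\sum_{s\ge1}(\pi^t_s)^2a_s\le6\sqrt m\,\|g^t\|+\sqrt m\,\|g^t\|.$$
Hence $\|F(z^t)\|=\|g^t\|\ge D_m(R)/70$. □

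**Proof of the lower bound in Theorem 1.1.** Take $X=R^n$, $x^0=0$ and $m=N+1$, and regard the output as the last query. Theorem 4.1 and Lemma 2.4(ii) give
$$E_N(\omega,R)\ge D_{N+1}(R)/140\ge D_N(R)/280.\qquad\square$$

**Remark 4.1.** Up to a factor of two, the lower bound also holds on the orthant, and there even for the smaller residual $\|x-P_X[x-F(x)]\|$. For $(u,v)\in R^{2n}_+$ put
$$x=(u-v)/\sqrt2,\qquad\tilde F(u,v)=(F(x),-F(x))/\sqrt2.$$
This mapping is monotone and has modulus $\omega$. If $F$ has a zero of norm $R/\sqrt2$, then $\tilde F$ has a nonnegative zero of norm $R$. The smaller residual is at least the norm of the negative part of $\tilde F(u,v)$, which equals $\|F(x)\|/\sqrt2$.

## 5 Comparison and Examples

Sun's convergence theorem uses only the solvability condition. For comparison, let $S_N(\omega,R)$ be defined like $E_N(\omega,R)$, with that condition in place of monotonicity. Its order follows from standard arguments: Fejér monotonicity as in [4,20], and a chain construction in the spirit of [2,14].

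**Proposition 5.1.** For $N\ge4$,
$$\tfrac1{16}\,\omega(R/\sqrt N)\le S_N(\omega,R)\le9\,\omega(R/\sqrt N).$$

**Proof.** For the upper bound, let $m=\lfloor N/4\rfloor$, $r=R/\sqrt m$ and $\beta=r/(2\omega(r))$. Starting from $x^0$, iterate
$$y=P_X[x-\beta F(x)],\qquad d=\beta[F(y)-F(x)],\qquad x^+=P_X[y-d].$$
Since $x-y+d\in\beta T(y)$, the solvability condition gives $(x-y+d)^T(y-x^*)\ge0$. So (3.3) holds with $\gamma=0$ and $\hat x=x^*$.

If $\|x-y\|\ge r$, then $\|d\|\le\|x-y\|/2$, and the squared distance to $x^*$ falls by at least $3r^2/4$. Hence one of the first $2m$ iterations has $\|x-y\|<r$. At that iteration, $\operatorname{res}(y)\le3\omega(r)\le9\omega(R/\sqrt N)$.

For the lower bound, let $m=N+1$ and $r=R/\sqrt m$. On $R^m$ define
$$u_i=\min\{1,(1-x_i)_+\},\qquad\chi_i=\Big(1-\sum_{j<i}u_j^2\Big)_+,\qquad G_i(x)=-u_i\chi_i.$$
The zeros of $G$ are the points whose coordinates are all at least $1$, and $G_i(x)(x_i-x_i^*)\ge0$ for each zero $x^*$. Thus $G$ satisfies the solvability condition.

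We have $\sum_{\chi_i>0}u_i^2\le2$, and each $\chi_i$ is $2$-Lipschitz. It follows that $\|G\|\le\sqrt2$ and that $G$ is $4$-Lipschitz. If $x_t=0$, then $G_i(x)=0$ for $i>t$. Moreover $\|G(x)\|^2\ge1/8$ in that case, as one sees by summing up to the first index $l$ with $\sum_{i\le l}u_i^2\ge1/2$.

Let $x^0=0$ and $F(x)=\frac14\omega(r)\,UG(U^Tx/r)$ on $R^{2m}$, where $U$ has $m$ orthonormal columns. This mapping has modulus $\omega$, satisfies the solvability condition, and has a zero of norm $R$. Choose the $t$-th column after the $t$-th query, orthogonal to all queries so far. The answer then depends only on columns already chosen. At each of the $m$ points, including the output,
$$\|F\|\ge\frac{\omega(r)}{4\sqrt8}\ge\frac1{16}\,\omega(R/\sqrt N).\qquad\square$$

The following examples come from evaluating (1.3).

**Example 1.** For $\omega(r)=Lr^\nu$ with $0<\nu\le1$,
$$D_N(R)=\frac{1-e^{-\nu\sqrt N}}{\nu}\cdot\frac{LR^\nu}{N^{(1+\nu)/2}}.$$
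The case $\nu=1$ recovers the known order $LR/N$. For $\nu<1$ the residual has the same exponent as the dual gap. The extra factor, of order $\min\{1/\nu,\sqrt N\}$, cannot be avoided by a deterministic method.

**Example 2.** Fix $R$ and a modulus that equals $[\ln(1/r)]^{-b}$ for small $r$, where $b>0$. Table 1 lists the optimal orders as $N\to\infty$. Under monotonicity the number of evaluations is polynomial in $1/\varepsilon$. Under the solvability condition alone it is exponential in $\varepsilon^{-1/b}$.

Table 1. Optimal residuals for Example 2.

| Exponent | Monotone | Solvability condition |
|---|---|---|
| $0<b<1$ | $N^{-b/2}$ | $(\ln N)^{-b}$ |
| $b=1$ | $N^{-1/2}\ln N$ | $(\ln N)^{-1}$ |
| $b>1$ | $N^{-1/2}(\ln N)^{1-b}$ | $(\ln N)^{-b}$ |

**Example 3.** Let $\omega(r)=\min\{A,Lr\}$ and $\kappa=LR/A$. This describes a Lipschitz mapping of bounded oscillation. For $N\le\kappa^2$, the order of $D_N(R)$ is
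$$A\min\Big\{1,\frac{1+\ln(\kappa/\sqrt N)}{\sqrt N}\Big\}.$$
Fix $0<\theta<1/280$ and let $\kappa\to\infty$. For deterministic methods in unrestricted dimension, reaching residual $\theta A$ takes $\Theta(\ln^2\kappa)$ evaluations in the monotone case and $\Theta(\kappa^2)$ under the solvability condition. In particular, the cost $O(\ln\kappa)$ of one-dimensional bisection cannot be attained by a deterministic method in all dimensions.
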